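# On the pointwise decay of the singular value decomposition of bivariate functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $s>0$, let $D\subset\mathbb R^d$ be a bounded open set satisfying the weak cone condition, and let $\kappa\in L^2(\Omega\times D)$ have singular values $\sqrt{\lambda_n}$ and singular functions $\phi_n\in L^2(D)$. For $\kappa\in L^2(\Omega,H^s(D))$ on a Lipschitz domain, it is known that $\lambda_n=\mathcal O(n^{-1-2s/d})$ and that the singular value decomposition (SVD), truncated after $M$ terms, has the $L^2$-error $\mathcal O(M^{-s/d})$. We show that these estimates are integrated forms of a pointwise inequality, which bounds $\sum_n n^{2s/d}\lambda_n\phi_n(x)^2$ in terms of a local smoothness function of $\kappa$. This has two sharp consequences. First, both estimates persist if the smoothness function lies only in $L^{2d/(d+2s)}(D)$ instead of $L^2(D)$. Second, on the unit ball of $L^2(\Omega,H^s(D))$, the truncation error retains the order $M^{-s/d}$ in $L^q(D,L^2(\Omega))$ precisely up to $q=2+4s/d$. For larger finite $q$ below the Sobolev exponent, the exact worst-case convergence exponent is $1+d/(2s)$ times the one given by interpolation. We apply this to uniformly elliptic PDEs whose random coefficient has independent, uniformly bounded Karhunen-Loève variables.

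**Keywords:** eigenvalue decay, approximation of bivariate functions, Karhunen-Loève expansion, pointwise error estimates

## 1 Introduction

Separating the variables of a function $\kappa(y,x)$ on $\Omega\times D$ is a basic step in model reduction, kernel methods and uncertainty quantification. In $L^2$, the best separated approximation with $M$ terms is the truncated SVD, or Karhunen-Loève (KL) expansion,
$$\kappa_M(y,x)=\sum_{n\le M}\sqrt{\lambda_n}\,\phi_n(x)\psi_n(y).$$
Its optimality does not tell us how the error
$$e_M(x):=\|\kappa(\cdot,x)-\kappa_M(\cdot,x)\|_{L^2(\Omega)}$$
is distributed over $D$. This information is needed, for instance, when $\kappa$ is the coefficient of a differential operator, since the error then has to be measured in $L^q(D)$ with $q>2$. In this article, we estimate $\lambda_n$ and $e_M(x)$ together. For $s>0$, we write
$$\alpha:=\frac sd,\qquad \tau:=\frac{2d}{d+2s},\qquad\text{so that}\qquad \frac1\tau=\alpha+\frac12 .$$

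We begin with the known eigenvalue estimates. For $\kappa\in L^2(\Omega,H^s(D))$ on a bounded Lipschitz domain, Griebel and Li [10, Theorems 3.2 and 3.3] obtained
$$\lambda_n=\mathcal O(n^{-1-2\alpha}),\qquad \|e_M\|_{L^2(D)}=\mathcal O(M^{-\alpha}),\tag{1.1}$$
with constants involving the norm of an extension operator. For the spectral spaces $\dot H^s(D)$, they also showed $\sum_n n^{2\alpha}\lambda_n<\infty$. Bounds of this kind go back to Birman and Solomyak [4]; see [17] for Besov kernels and [7, 9] for more recent versions. For $d=1$, McDonald, Scheckter and Sukochev [15] proved that $\{\sqrt{\lambda_n}\}\in\ell_\tau$ for square integrable kernels in $\dot B^s_{\tau,\tau}(\mathbb R,L^2(\mathbb R))$. The exponents in (1.1) are optimal for $L^2(\Omega,H^s(D))$, so it is the hypothesis and the error norm that can be improved.

Less is known in stronger norms. Common tools are Sobolev bounds for individual eigenfunctions [3, 11] and powers of a reproducing kernel Hilbert space [20]. Interpolating (1.1) with the $H^s$-bound of the remainder gives $\|e_M\|_{L^q(D)}=\mathcal O(M^{-\alpha+1/2-1/q})$, which loses a power of $M$ for every $q>2$. For covariance functions $R\in C^{2s}$ with $s\in\mathbb N$, Takhanov [21] proved $\|e_M\|_{L^\infty(D)}^2\lesssim(\sum_{n>M}\lambda_n^2)^{s/(2s+d)}$. Table 1 compares these results with ours.

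*Table 1: Truncation error estimates. In all rows, $\lambda_n=\mathcal O(n^{-1-2\alpha})$. In the last four rows, $D$ is bounded and satisfies the weak cone condition. The functions $G_r$ are defined in (2.3). The rows marked $*$ require $\alpha-\frac12+\frac1q>0$, and a Lipschitz domain if $q=\infty$.*

| reference | regularity | norm of $e_M$ | rate |
|---|---|---|---|
| [4, 10] | $L^2(\Omega,H^s(D))$ | $L^2$ | $M^{-\alpha}$ |
| [10] with interpolation $*$ | $L^2(\Omega,H^s(D))$ | $L^q$, $q>2$ | $M^{-(\alpha-\frac12+\frac1q)}$ |
| [15], $d=1$ | $\dot B^s_{\tau,\tau}(\mathbb R,L^2)$ | $L^2$ | $M^{-\alpha}$ |
| [21] with (1.1) | $R\in C^{2s}$ | $L^\infty$ | $M^{-\alpha\frac{1+4\alpha}{2+4\alpha}}$ |
| this article | $G_\infty\in L^\tau(D)$ | $L^2$ and a.e. | $M^{-\alpha}$ |
| this article | $L^2(\Omega,H^s(D))$ | $L^q$, $q\le2+4\alpha$ | $M^{-\alpha}$ |
| this article $*$ | $L^2(\Omega,H^s(D))$ | $L^q$, $q>2+4\alpha$ | $M^{-(1+\frac1{2\alpha})(\alpha-\frac12+\frac1q)}$ |
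| this article | $G_\infty\in L^\infty(D)$ | $L^\infty$ | $M^{-\alpha}$ |

Our main result is Theorem 3.2. It involves a function $G_2$, built from finite differences of $\kappa$, which satisfies $\|G_2\|_{L^2(D)}\lesssim\|\kappa\|_{L^2(\Omega,H^s(D))}$. If $D$ satisfies the weak cone condition and $G_2\in L^\tau(D)$, then
$$\sum_{n\ge1} n^{2s/d}\lambda_n\,\phi_n(x)^2\le C\,\|G_2\|_{L^\tau(D)}^{2-\tau}\,G_2(x)^\tau\qquad\text{for a.e. }x\in D.\tag{1.2}$$
The constant depends only on $d$, $s$ and the cone constant. Integration of (1.2) gives (1.1), with the integrability exponent $2$ lowered to $\tau$. If $\kappa\in L^2(\Omega,H^s(D))$ and $D$ is bounded, the right-hand side lies in $L^{1+2\alpha}(D)$, which leads to the new rates in Table 1. For example, for $d=s=1$, the rate in $L^6$ improves from $M^{-2/3}$ to $M^{-1}$, and the uniform rate from $M^{-1/2}$ to $M^{-3/4}$. Theorem 3.4 shows that these rates, the exponent $\tau$ and the dependence on $x$ are optimal.

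The proof starts from the pointwise use of Bessel's inequality in Rumin's proof [18] of the Lieb-Thirring inequality [14]; see also [8, 19]. Two integrated consequences of (1.2) are close to that theory. On Lipschitz domains, Corollary 3.1 can also be derived from the Lieb-Thirring inequality by summation by parts. For $s<d/2$, the integral of (1.2) is essentially a dual form of Cwikel's theorem [5]. We also use Hedberg's device [13] of choosing a scale separately at each point, and the quantity (3.1) is related to the leverage function of [2]. To our knowledge, the pointwise bound (1.2), the threshold $2+4s/d$ for the SVD and the exact rates beyond it are new.

Section 2 introduces the smoothness functions. Section 3 contains the pointwise inequality, the truncation estimates, their sharpness and a variant for directional smoothness. Section 4 treats elliptic PDEs with random coefficient, and Section 5 closes with some remarks.

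## 2 Preliminaries

Let $\Omega$ be a $\sigma$-finite measure space with $L^2(\Omega)$ separable and infinite-dimensional. Let $D\subset\mathbb R^d$ be open and nonempty, and let $\kappa\in L^2(\Omega\times D)$ be real-valued. We write $\kappa(x):=\kappa(\cdot,x)$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, the (quasi-)norm of $L^q(D)$ is $\|\cdot\|_q$, and the inner product of $L^2(D)$ is $(\cdot,\cdot)$. Constants hidden in $\lesssim$ may depend on $D$ and on fixed parameters, but not on $\kappa$, $x$, $n$ or $M$.

Define $\mathcal S:L^2(D)\to L^2(\Omega)$ by $\mathcal Sv=\int_D\kappa(x)v(x)\,\mathrm dx$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\mathcal R=\mathcal S^*\mathcal S$, with orthonormal eigenfunctions $\phi_n$, and put $\psi_n=\lambda_n^{-1/2}\mathcal S\phi_n$. If the rank is finite, the remaining $\lambda_n$ are zero and are omitted from all sums. The $\psi_n$ are orthonormal, and
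$$\kappa(x)=\sum_n\sqrt{\lambda_n}\,\phi_n(x)\psi_n\quad\text{for a.e. }x,\qquad \mathcal Sv=\sum_n\sqrt{\lambda_n}\,(v,\phi_n)\psi_n.\tag{2.1}$$
With $Q_M$ the orthogonal projection onto $\{\psi_1,\dots,\psi_M\}^\perp$, we have
$$e_M(x)^2=\|Q_M\kappa(x)\|^2=\sum_{n>M}\lambda_n\phi_n(x)^2.\tag{2.2}$$
Thus $\|e_M\|_q$ is the truncation error in $L^q(D,L^2(\Omega))$.

Fix $s>0$ and $m:=\lfloor s\rfloor+1$. Set
$$\Delta^m_z\kappa(x):=\sum_{j=0}^m(-1)^{m-j}\binom mj\kappa(x+jz),\qquad V(x,h):=\{z:\ |z|<h,\ [x,x+mz]\subset D\}.$$
For $0<r\le\infty$, we define
$$\omega(x,h):=h^{-d}\!\int_{V(x,h)}\!\|\Delta_z^m\kappa(x)\|\,\mathrm dz,\qquad G_r(x):=\|\kappa(x)\|+\Big(\int_0^1\big(h^{-s}\omega(x,h)\big)^r\frac{\mathrm dh}h\Big)^{1/r},\tag{2.3}$$
with the supremum over $0<h\le1$ if $r=\infty$. These are the ball means of differences by which the Triebel-Lizorkin spaces $F^s_{p,r}$ are described [22, Section 1.11.9]. Since $h^d\omega(x,h)$ is nondecreasing in $h$, restricting the integral to $(h,2h)$ gives
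$$\omega(x,h)\lesssim h^sG_r(x)\qquad\text{for }0<h\le\tfrac12 .\tag{2.4}$$

**Assumption 2.1** (Weak cone condition [1]). *There is $\delta>0$ such that $|V(x,1)|\ge\delta$ for all $x\in D$.*

This holds for $\mathbb R^d$ and for bounded Lipschitz domains. It also holds for some domains without a Sobolev extension operator, such as a slit disc.

For noninteger $s$, we equip $H^s(D)$ with the Sobolev-Slobodeckij norm. On bounded Lipschitz domains, it is equivalent to the interpolation norm used in [10].

**Lemma 2.1.**

(i) *For every open set $D$, there holds $\|G_2\|_2\le C(d,s)\|\kappa\|_{L^2(\Omega,H^s(D))}$.*

(ii) *If $D$ is a bounded Lipschitz domain, $s$ is an integer and $1<p<\infty$, then $\|G_2\|_p\lesssim\|\kappa\|_{W^{s,p}(D,L^2(\Omega))}$.*

*Proof.* (i) The Cauchy-Schwarz inequality and integration in $h$ give
$$\int_0^1h^{-2s}\omega(x,h)^2\frac{\mathrm dh}h\le C\int_{V(x,1)}\|\Delta^m_z\kappa(x)\|^2\frac{\mathrm dz}{|z|^{d+2s}}.$$
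Let $D_z:=\{x:[x,x+mz]\subset D\}$. By Fubini's theorem, it suffices to prove
$$\int_{|z|<1}\int_{D_z}|\Delta_z^mf(x)|^2\,\mathrm dx\,\frac{\mathrm dz}{|z|^{d+2s}}\le C\|f\|^2_{H^s(D)}\tag{2.5}$$
for scalar $f$. Put $k=m-1$. For a.e. $x\in D_z$, we have
$$\Delta_z^mf(x)=\int_{[0,1]^k}\Delta^1_z\big[(z\cdot\nabla)^kf\big]\big(x+(t_1+\dots+t_k)z\big)\,\mathrm dt.$$
This is clear for smooth $f$ and follows in general by local mollification. All points involved lie in $D$. If $s>k$, Jensen's inequality and a translation therefore bound the left-hand side of (2.5) by
$$C\int_D\int_D\frac{|\nabla^kf(x)-\nabla^kf(x')|^2}{|x-x'|^{d+2(s-k)}}\,\mathrm dx\,\mathrm dx'.$$
If $s=k\ge1$, let $g$ be the extension of $\nabla^kf$ by zero. The integral over $[0,1]^k$ is then defined on all of $\mathbb R^d$, and its Fourier transform is bounded by $C|z|^k\min\{|z\cdot\xi|,|z\cdot\xi|^{-k}\}|\hat g(\xi)|$. Polar coordinates show that $\int\min\{|z\cdot\xi|,|z\cdot\xi|^{-k}\}^2|z|^{-d}\,\mathrm dz$ is bounded uniformly in $\xi$. Hence Plancherel's theorem gives (2.5).

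(ii) For scalar functions on $\mathbb R^d$, the quantity $\|G_2\|_p$ is an equivalent norm on $F^s_{p,2}=W^{s,p}$ [22, Theorem 1.116]. Stein's extension theorem gives the scalar estimate on $D$. Now let $X=\sum_{n\le M}\sqrt{\lambda_n}\zeta_n\phi_n$ with independent standard normal variables $\zeta_n$. Every value, difference or derivative of $X$ is a centered Gaussian variable, whose standard deviation is the norm of the corresponding expression for $\kappa_M$. Minkowski's inequality yields
$$\|G_2[\kappa_M]\|_p\lesssim\mathbb E\|G_2[X]\|_p\lesssim\mathbb E\|X\|_{W^{s,p}(D)}\lesssim\|\kappa\|_{W^{s,p}(D,L^2(\Omega))}.$$
We conclude by monotone convergence as $M\to\infty$. □

## 3 Eigenvalue decay and pointwise KL truncation error

We first prove an inequality which makes no use of the geometry of $D$. We then apply it to (a) the space $L^2(\Omega,\dot H^s(D))$ and (b) functions with $G_r\in L^\tau(D)$.

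### 3.1 A pointwise inequality

For $N>0$, let
$$E(x,N):=\inf\big\{\|\kappa(x)-\mathcal Sv\|:\ \|v\|_2^2\le N\big\},\qquad F_r(x):=\Big(\int_0^\infty\big(N^\alpha E(x,N)\big)^r\frac{\mathrm dN}N\Big)^{1/r},\tag{3.1}$$
again with a supremum if $r=\infty$. Thus $E$ measures how well a point value of $\kappa$ is reproduced by an average. It depends continuously on $(\kappa(x),N)$ and is therefore measurable. Since $E$ is nonincreasing in $N$, we have $F_\infty\le(\alpha r)^{1/r}F_r$.

**Proposition 3.1.** *Let $\alpha>0$ be arbitrary and let $1/\tau=\alpha+1/2$.*

(i) *If $\tau\le r<\infty$ and $F_r\in L^\tau(D)$, then, for a.e. $x$,*
$$\sum_n n^{r/\tau-1}\lambda_n^{r/2}\phi_n(x)^2\le\frac r\tau\,4^{r/\tau}\,\|F_r\|_\tau^{r-\tau}F_r(x)^\tau .$$

(ii) *If $F_\infty\in L^\tau(D)$, then, for all $n\ge1$, $M\ge0$ and a.e. $x$,*
$$\lambda_n\le(4/n)^{1+2\alpha}\|F_\infty\|_\tau^2,\qquad e_M(x)^2\le4\lambda_{M+1}^{1-\tau/2}F_\infty(x)^\tau .$$

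*Proof.* We consider only points $x$ at which (2.1) holds.

(i) For $t>0$, let
$$\rho(t,x):=\sum_{\lambda_n>t^2}\phi_n(x)^2,\qquad \mathcal N(t):=\int_D\rho(t,x)\,\mathrm dx=\#\{n:\lambda_n>t^2\}.$$
If $\|v\|_2^2\le N$, then (2.1), the triangle inequality and Bessel's inequality give
$$\|\kappa(x)-\mathcal Sv\|\ge t\Big(\sum_{\lambda_n>t^2}\big(\phi_n(x)-(v,\phi_n)\big)^2\Big)^{1/2}\ge t\big(\sqrt{\rho(t,x)}-\sqrt N\big).$$
Hence $\rho(t,x)>4N$ implies $t\le N^{-1/2}E(x,N)$. Put $\gamma:=r/\tau\ge1$ and $\mathrm d\mu:=rt^{r-1}\mathrm dt$. Since $\gamma-r/2=\alpha r$, the layer cake formula yields
$$\int_0^\infty\rho(t,x)^\gamma\,\mathrm d\mu(t)=\gamma4^\gamma\int_0^\infty N^\gamma\,\mu\{t:\rho(t,x)>4N\}\frac{\mathrm dN}N\le\gamma4^\gamma F_r(x)^r .$$
By this estimate and Minkowski's integral inequality,
$$\|\rho(\cdot,x)\|_{L^\gamma(\mu)}\le4\gamma^{1/\gamma}F_r(x)^\tau,\qquad \|\mathcal N\|_{L^\gamma(\mu)}\le4\gamma^{1/\gamma}\|F_r\|_\tau^\tau .\tag{3.2}$$
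Finally, $\lambda_n^{r/2}=\mu\{t:n\le\mathcal N(t)\}$. Hölder's inequality therefore gives
$$\sum_nn^{\gamma-1}\lambda_n^{r/2}\phi_n(x)^2\le\int_0^\infty\mathcal N(t)^{\gamma-1}\rho(t,x)\,\mathrm d\mu(t)\le\|\mathcal N\|^{\gamma-1}_{L^\gamma(\mu)}\|\rho(\cdot,x)\|_{L^\gamma(\mu)},$$
and the assertion follows from (3.2).

(ii) Let $t>0$. Splitting $\phi_n(x)$ into $\phi_n(x)-(v,\phi_n)$ and $(v,\phi_n)$, we obtain
$$\Big(\sum_n\min\{\lambda_n,t^2\}\phi_n(x)^2\Big)^{1/2}\le\|\kappa(x)-\mathcal Sv\|+t\|v\|_2$$
for every $v$. The left-hand side is thus at most $F_\infty(x)N^{-\alpha}+tN^{1/2}$ for every $N>0$. We choose $N=(F_\infty(x)/t)^\tau$, or let $N\to0$ if $F_\infty(x)=0$, and get
$$\sum_n\min\{\lambda_n,t^2\}\phi_n(x)^2\le4t^{2-\tau}F_\infty(x)^\tau .$$
The choice $t^2=\lambda_{M+1}$ proves the bound for $e_M$. The choice $t^2=\lambda_n$ and integration over $D$ give $n\lambda_n\le4\lambda_n^{1-\tau/2}\|F_\infty\|^\tau_\tau$, which is the bound for $\lambda_n$. Both bounds are trivial if the respective eigenvalue vanishes. □

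### 3.2 Case (a): $\kappa\in L^2(\Omega,\dot H^s(D))$

Let $D$ be bounded, and let $(\nu_j,\xi_j)$ be the orthonormal eigenpairs of the Dirichlet Laplacian. The space $\dot H^s(D)$ has the norm $(\sum_j\nu_j^s(v,\xi_j)^2)^{1/2}$. No regularity of the boundary is needed here. The other boundary conditions considered in [10] are covered by case (b).

**Theorem 3.1.** *Let $D$ be any bounded open set and let $\kappa\in L^2(\Omega,\dot H^s(D))$. Then*
$$\Big\|\sum_nn^{2\alpha}\lambda_n\phi_n^2\Big\|_{1+2\alpha}\le C(d,s)\,|D|^{\alpha(2-\tau)}\|\kappa\|^2_{L^2(\Omega,\dot H^s(D))}.$$

*Proof.* The Dirichlet heat kernel is dominated by that of $\mathbb R^d$ [6], so that $\sum_je^{-t\nu_j}\xi_j(x)^2\le(4\pi t)^{-d/2}$. Given $x$ and $N$, let $v:=\sum_{\nu_j\le N^{2/d}}\xi_j(x)\xi_j$. The choice $t=N^{-2/d}$ shows $\|v\|_2^2\le e(4\pi)^{-d/2}N\le N$. Moreover, $\mathcal Sv$ is a partial sum of the orthogonal expansion $\kappa=\sum_j\xi_j\,\mathcal S\xi_j$, evaluated at $x$. Consequently,
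$$\|F_2\|_2^2\le\int_0^\infty N^{2\alpha}\sum_{\nu_j>N^{2/d}}\|\mathcal S\xi_j\|^2\frac{\mathrm dN}N=\frac1{2\alpha}\|\kappa\|^2_{L^2(\Omega,\dot H^s(D))}.$$
We now apply Proposition 3.1(i) with $r=2$, and use $\|F_2^\tau\|_{1+2\alpha}=\|F_2\|_2^\tau$ and $\|F_2\|_\tau\le|D|^\alpha\|F_2\|_2$. □

### 3.3 Case (b): $G_r\in L^\tau(D)$

Here, local averages take the place of the spectral projections.

**Lemma 3.1.** *Let Assumption 2.1 hold. For $x\in D$ and $0<h\le1$, there is a function $v_{x,h}$, vanishing outside $D\cap B(x,mh)$, such that*
$$\|v_{x,h}\|_1\le2^m,\qquad\|v_{x,h}\|_\infty\le2^m\delta^{-1}h^{-d},\qquad\|\kappa(x)-\mathcal Sv_{x,h}\|\le\delta^{-1}\omega(x,h).$$

*Proof.* The set $V:=V(x,h)$ contains $hV(x,1)$, so that $|V|\ge\delta h^d$. Let
$$v_{x,h}:=\sum_{j=1}^m(-1)^{j+1}\binom mj\frac{\mathbf 1_{x+jV}}{j^d|V|}.$$
The first two bounds are immediate. The third follows from $\kappa(x)-\mathcal Sv_{x,h}=(-1)^m|V|^{-1}\int_V\Delta_z^m\kappa(x)\,\mathrm dz$. □

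We can now state the main result. The set $D$ may be unbounded.

**Theorem 3.2.** *Let Assumption 2.1 hold, let $s>0$ and $\tau\le r\le\infty$, and let $\kappa\in L^2(\Omega\times D)$ satisfy $G_r\in L^\tau(D)$. Then, for all $n\ge1$, $M\ge0$ and a.e. $x\in D$,*
$$\lambda_n\le C\|G_r\|_\tau^2\,n^{-1-2s/d},\qquad e_M(x)\le C\|G_r\|_\tau^{1-\tau/2}\,G_r(x)^{\tau/2}\,(M+1)^{-s/d}.\tag{3.3}$$
*If $r<\infty$, then also*
$$\sum_nn^{r/\tau-1}\lambda_n^{r/2}\phi_n(x)^2\le C\|G_r\|_\tau^{r-\tau}G_r(x)^\tau.\tag{3.4}$$
*In particular, $\{\sqrt{\lambda_n}\}$ belongs to the Lorentz sequence space $\ell_{\tau,r}$. The constant $C$ depends only on $d$, $s$, $r$ and $\delta$.*

*Proof.* Let $N_0:=4^m/\delta$. Lemma 3.1 gives $\|v_{x,h}\|_2^2\le N_0h^{-d}$, and hence
$$E(x,N_0h^{-d})\le\delta^{-1}\omega(x,h)\qquad\text{for }0<h\le1.$$
For $N<N_0$, we use $E(x,N)\le\|\kappa(x)\|$. The substitution $N=N_0h^{-d}$ in (3.1) shows $F_r\le CG_r$, and thus also $F_\infty\le CG_r$. Proposition 3.1 now yields (3.3) and (3.4). The last assertion follows by integrating (3.4), or from (3.3) if $r=\infty$. □

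The case $r=2$ is (1.2). The case $r=\tau$ is a pointwise counterpart, in any dimension, of the Besov estimate in [15].

**Corollary 3.1.** *Let $D$ be bounded, let Assumption 2.1 hold and let $\kappa\in L^2(\Omega,H^s(D))$. Then*
$$\Big\|\sum_nn^{2\alpha}\lambda_n\phi_n^2\Big\|_{1+2\alpha}\le C(d,s,\delta)\,|D|^{\alpha(2-\tau)}\|\kappa\|^2_{L^2(\Omega,H^s(D))}.$$
*Moreover, $M^{\alpha}e_M\to0$ almost everywhere and in $L^{2+4\alpha}(D)$.*

*Proof.* Take the $L^{1+2\alpha}$-norm of (1.2), and use $\|G_2\|_\tau\le|D|^\alpha\|G_2\|_2$ and Lemma 2.1(i). The second statement follows from $M^{2\alpha}e_M^2\le\sum_{n>M}n^{2\alpha}\lambda_n\phi_n^2$ and dominated convergence. □

### 3.4 KL truncation error estimates and their sharpness

For $\tau<p\le\infty$ and $2\le q\le\infty$, define
$$\vartheta(q):=\frac{\alpha-1/p+1/q}{\alpha-1/p+1/2},\qquad\beta(p,q):=\min\big\{\alpha,\ (\alpha+\tfrac12)\,\vartheta(q)\big\}.$$
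Then $\beta(p,q)=\alpha$ if and only if $q\le p(1+2\alpha)$.

**Theorem 3.3.** *Let $D$ be bounded, let Assumption 2.1 hold and let $M\ge1$.*

(i) *Let $\tau\le r\le\infty$ and $\tau<p\le\infty$. Suppose that $2\le q<\infty$ and $\alpha-1/p+1/q>0$, or that $p=q=\infty$. Then*
$$\|e_M\|_q\lesssim M^{-\beta(p,q)}\|G_r\|_p.$$

(ii) *Let $2\le q\le\infty$ and $\alpha-1/2+1/q>0$. If $q=\infty$, suppose in addition that $D$ is Lipschitz. Then*
$$\|e_M\|_q\lesssim M^{-\beta(2,q)}\|\kappa\|_{L^2(\Omega,H^s(D))}.$$

*Proof.* (i) We normalize $\|G_r\|_p=1$ and put $\sigma:=\sqrt{\lambda_{M+1}}$. By (3.3), $\sigma\lesssim M^{-\alpha-1/2}$. Let $q_1:=p(1+2\alpha)=2p/\tau$. Proposition 3.1(ii) and $F_\infty\lesssim G_r$ give
$$\|e_M\|_{q_1}\lesssim\sigma^{1-\tau/2}=\sigma^{\vartheta(q_1)}\lesssim M^{-\alpha}.$$
This settles $q\le q_1$, and in particular $p=\infty$.

Now let $p<\infty$. We apply $Q_M$ to $\kappa(x)=(\kappa(x)-\mathcal Sv_{x,h})+\mathcal Sv_{x,h}$ and note that $\|Q_M\mathcal Sv\|\le\int_D|v|e_M$. For any finite $b\ge2$, Lemma 3.1, (2.4) and Hölder's inequality yield
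$$e_M(x)\lesssim h^sG_r(x)+h^{-d/b}\|e_M\|_b\qquad\text{for }0<h\le\tfrac12.$$
The same bound holds for $h>1/2$, because $e_M\le G_r$. Minimizing over $h$ gives $e_M(x)\lesssim G_r(x)^{1/(1+\alpha b)}\|e_M\|_b^{\alpha b/(1+\alpha b)}$. Hence
$$\|e_M\|_{p(1+\alpha b)}\lesssim\|e_M\|_b^{\alpha b/(1+\alpha b)}.$$
Define $q_{k+1}:=p(1+\alpha q_k)$. A direct calculation shows
$$\vartheta(q_{k+1})=\frac{\alpha q_k}{1+\alpha q_k}\,\vartheta(q_k),\qquad q_{k+1}-q_k=pq_k\Big(\alpha-\frac1p+\frac1{q_k}\Big).$$
By induction, $\vartheta(q_k)>0$ and $\|e_M\|_{q_k}\le C_k\sigma^{\vartheta(q_k)}$ for all $k$. The sequence $\{q_k\}$ increases, either to infinity or to the zero of $\vartheta$. Every admissible $q>q_1$ therefore lies in some interval $[q_k,q_{k+1}]$. Since $\vartheta$ is affine in $1/q$, Hölder's inequality gives $\|e_M\|_q\lesssim\sigma^{\vartheta(q)}$, as claimed.

(ii) For $q<\infty$, combine (i) with Lemma 2.1(i). Let $q=\infty$, so that $s>d/2$, and let $\|\kappa\|_{L^2(\Omega,H^s(D))}=1$. Extension to $\mathbb R^d$, Fourier inversion and the Cauchy-Schwarz inequality show
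$$|f(x)|+|z|^{d/2-s}|\Delta_z^mf(x)|\lesssim\|f\|_{H^s(D)},$$
because $\int|e^{iz\cdot\xi}-1|^{2m}|\xi|^{-2s}\,\mathrm d\xi=C|z|^{2s-d}$. Thus $\|\kappa(x)\|\lesssim1$ and $\omega(x,h)\lesssim h^{s-d/2}$, and Lemma 3.1 gives $E(x,N)\lesssim N^{-(\alpha-1/2)}$. Proposition 3.1(ii), with $\alpha-1/2$ in place of $\alpha$, yields $\|e_M\|_\infty\lesssim\sigma^{1-1/(2\alpha)}$. We conclude with the bound $\sigma\lesssim M^{-\alpha-1/2}$ from (3.3). □

Next, we show that none of these estimates can be improved.

**Theorem 3.4.** *Let $D$ be bounded and let $\tau\le r\le\infty$.*

(i) *For the parameters in Theorem 3.3(i) and every $M\ge1$, there is $\kappa$ with $\|G_r\|_p\le1$ and $\|e_M\|_q\gtrsim M^{-\beta(p,q)}$. The corresponding statement holds for Theorem 3.3(ii).*

(ii) *If $0<p<\tau$, then each $\lambda_n$ is unbounded on the class $\{\kappa:\|G_r\|_p\le1\}$.*

(iii) *Let $w$ be continuous and positive on $\overline D$, and let $x_0\in D$. For every sufficiently large $M$, there is $\kappa$, smooth in $x$, with $G_r\le w$ and*
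$$e_M(x_0)\ge c(d,s,r)\,\|w\|_\tau^{1-\tau/2}\,w(x_0)^{\tau/2}M^{-\alpha}.$$

*Proof.* Fix an $L^2$-normalized $\varphi\in C_0^\infty((-\frac12,\frac12)^d)$ with $\varphi(0)\neq0$. For an axis-parallel cube $K$ with center $x_K$ and side $h$, let $\varphi_K:=h^{-d/2}\varphi((\cdot-x_K)/h)$. Given disjoint cubes $K_1,\dots,K_L\subset D$ and $\sigma>0$, choose orthonormal $\psi_n$ and numbers $2\sigma\ge\sigma_1>\dots>\sigma_L=\sigma$. Then
$$\kappa=\sum_{n=1}^L\sigma_n\varphi_{K_n}\psi_n\tag{3.5}$$
is an SVD with simple singular values.

We need two bounds for such functions. If all cubes meeting $[x,x+mz]$ have sides comparable to $h$, their disjointness gives
$$\|\Delta_z^m\kappa(x)\|\le C\sigma h^{-d/2}\min\{1,|z|/h\}^m.\tag{3.6}$$
Since $0<s<m$, such differences contribute at most $C\sigma h^{-s-d/2}$ to $G_r(x)$.

Now consider a single cube $K$ of side $\ell\le1$, and let $|x-x_K|>\sqrt d\,\ell$. Then $\kappa(x)=0$, and $\omega(x,t)$ vanishes for $t<|x-x_K|/(2m)$ and is otherwise at most $C\sigma\ell^{d/2}t^{-d}$. Together with (3.6), this gives $G_r(x)\lesssim\sigma\ell^{-s-d/2}(1+|x-x_K|/\ell)^{-s-d}$ for all $x$. Hence, for a single cube,
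$$\|G_r\|_p\lesssim\sigma\ell^{\,d/p-s-d/2}\qquad\text{if }p>d/(s+d).\tag{3.7}$$

(i) Take $L=2M$ cubes of side $h=c_DM^{-1/d}\le1$, and let $\sigma=h^{s+d/2}$. Then $G_r\lesssim1$ by (3.6), whereas
$$\|e_M\|_q\gtrsim\sigma h^{-d/2}(Mh^d)^{1/q}\gtrsim M^{-\alpha}.$$
For a second example, shrink the last cube to the side $\ell\le h$ defined by $\ell^{\,s+d/2-d/p}=\sigma$. By (3.6) for the other cubes and (3.7) for the last one, we still have $\|G_r\|_p\lesssim1$. The last term is discarded by the truncation, so that
$$\|e_M\|_q\gtrsim\sigma\ell^{\,d/q-d/2}=\sigma^{\vartheta(q)}\gtrsim M^{-(\alpha+1/2)\vartheta(q)}.$$
After normalization, one of the two examples gives the claim. For $p=2$, both examples also satisfy
$$\|\kappa\|^2_{L^2(\Omega,H^s(D))}=\sum_n\sigma_n^2\|\varphi_{K_n}\|^2_{H^s(D)}\lesssim M\sigma^2h^{-2s}+\sigma^2\ell^{-2s}\lesssim1.$$

(ii) By Hölder's inequality, we may assume $d/(s+d)<p<\tau$. Take $\sigma=1$ and $n$ cubes of side $\ell$. Then $\lambda_n=1$, while (3.7) shows that $\|G_r\|_p\to0$ as $\ell\to0$.

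(iii) Choose $\varepsilon>0$ such that $w(x)\le2w(x')$ whenever $|x-x'|\le2\varepsilon$. Choose finitely many disjoint cubes $U_i\subset D$ of diameter at most $\varepsilon$ which carry at least half of $\int_Dw^\tau$ and whose centers $x_i$ include $x_0$. Put
$$\sigma:=(32M)^{-1/\tau}\|w\|_\tau,\qquad h(x):=(\sigma/w(x))^{\tau/d}.$$
For large $M$, each $U_i$ contains at least $\frac12|U_i|h(x_i)^{-d}$ disjoint cubes of side $h(x_i)$, one of which is centered at $x_i$. Their total number is $L\ge\frac1{16}\sigma^{-\tau}\|w\|^\tau_\tau=2M$. We use them in (3.5) and list the cube centered at $x_0$ last. Then
$$e_M(x_0)=|\varphi(0)|\,\sigma h(x_0)^{-d/2}=|\varphi(0)|\,(32M)^{-\alpha}\|w\|_\tau^{1-\tau/2}w(x_0)^{\tau/2}.$$
For $m|z|\le\varepsilon$, estimate (3.6) holds with $h=h(x)$. These differences contribute at most $C\sigma h(x)^{-s-d/2}=Cw(x)$ to $G_r(x)$. The remaining terms contribute at most $C_\varepsilon\sup_{x'}\|\kappa(x')\|$, which tends to zero as $M\to\infty$. Hence $G_r\le C(d,s,r)w$ for large $M$, and we divide $\kappa$ by this constant. □

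**Remark 3.1.** The order of the two norms matters. If the $\psi_n$ in the first example of (i) have disjoint supports, the error in $L^2(\Omega,L^q(D))$ has the order $M^{-\alpha+1/2-1/q}$. In that norm, the interpolation bound thus cannot be improved in general. For centered Gaussian fields and $q<\infty$, however, $\|e_M\|_q$ is a constant multiple of the error in $L^q(\Omega\times D)$.

### 3.5 Smoothness along variable directions

In Proposition 3.1, the function $v$ is chosen independently at each point, and no partition of $D$ is formed. We can therefore exploit extra smoothness along directions which vary arbitrarily with $x$.

**Theorem 3.5.** *Let $D$ be bounded, let Assumption 2.1 hold, and let $\kappa:D\to L^2(\Omega)$ be continuous with $G_\infty\le1$ everywhere. Fix $1\le k<d$, $s<s'<m'\in\mathbb N$ and $\ell>0$. Suppose that, for every $x\in D$, there is a $k$-dimensional cube $W_x\ni0$ of side $\ell$ and of any orientation such that*
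$$x+m'W_x\subset D\qquad\text{and}\qquad\|\Delta_z^{m'}\kappa(x)\|\le|z|^{s'}\quad\text{for all }z\in W_x.$$
*Then $\lambda_n\lesssim n^{-1-2\alpha'}$ and $\|e_M\|_\infty\lesssim M^{-\alpha'}$, where $\alpha':=\big(\frac k{s'}+\frac{d-k}s\big)^{-1}>\frac sd$.*

*Proof.* For $0<\varepsilon\le1$, let $h=\varepsilon^{1/s}$ and $b=\varepsilon^{1/s'}$. Let $v$ be the mean, over $z\in bW_x$, of
$$\sum_{j=1}^{m'}(-1)^{j+1}\binom{m'}jv_{x+jz,h}.$$
Lemma 3.1 and the hypotheses give $\|v\|_1\lesssim1$ and $\|\kappa(x)-\mathcal Sv\|\lesssim b^{s'}+h^s=2\varepsilon$. At a fixed point of $D$, the function $v_{x+jz,h}$ vanishes unless $z$ lies in a certain ball of radius $mh$. Such a ball covers a fraction $\mathcal O((h/b)^k)$ of $bW_x$. Hence
$$\|v\|_2^2\lesssim\|v\|_\infty\lesssim h^{k-d}b^{-k}=\varepsilon^{-1/\alpha'}.$$
Together with $E(x,N)\le1$, this shows $E(x,N)\lesssim N^{-\alpha'}$ uniformly in $x$. Proposition 3.1(ii), with $\alpha'$ in place of $\alpha$, completes the proof. □

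## 4 Application to elliptic PDEs with random coefficient

Let $D$ be a bounded Lipschitz domain and let $\Omega$ be a probability space. We consider $a(y,x)=a_0(x)+\kappa(y,x)$ with $\kappa\in L^2(\Omega,H^s(D))$, and its truncation $a_M=a_0+\kappa_M$. For a.e. $y$, let $u,u_M\in H_0^1(D)$ be the weak solutions of
$$-\nabla\cdot(a\nabla u)=f,\qquad-\nabla\cdot(a_M\nabla u_M)=f.$$

**Assumption 4.1.** *There are constants $0<a_-\le a_+$ such that $a$ and all $a_M$ take values in $[a_-,a_+]$. The variables $\psi_n$ are centered and independent, and $|\psi_n|\le\theta$ for all $n$.*

We use Meyers' theorem [16] in the form for Lipschitz domains [12]. There is $P=P(D,a_-,a_+)>2$ such that $\|\nabla u(y,\cdot)\|_t\le C\|f\|_{W^{-1,t}(D)}$ for $2<t<P$, where $C$ depends only on $D$, $a_\pm$ and $t$.

**Theorem 4.1.** *Let Assumption 4.1 hold, let $2<t<P$ and $1/q+1/t=1/2$, and let $f\in W^{-1,t}(D)$. Then*
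$$\|u-u_M\|_{L^q(\Omega,H^1_0(D))}\le CM^{-\chi}\|f\|_{W^{-1,t}(D)},\qquad\chi:=\max\Big\{\beta(2,q),\ \alpha\min\Big\{1,\frac{2+4\alpha}q\Big\}\Big\},$$
*with $C$ independent of $M$ and $f$.*

*Proof.* Subtracting the weak formulations and testing with $u-u_M$, we obtain, for a.e. $y$,
$$a_-\|\nabla(u-u_M)(y,\cdot)\|_2\le\|(\kappa-\kappa_M)(y,\cdot)\|_q\,\|\nabla u(y,\cdot)\|_t.$$
By Meyers' theorem, it remains to bound $\|\kappa-\kappa_M\|_{L^q(\Omega\times D)}$. For $2\le b<\infty$ and a.e. $x$, Hoeffding's inequality gives $\|\kappa(x)-\kappa_M(x)\|_{L^b(\Omega)}\le C_b\theta e_M(x)$. Thus
$$\|\kappa-\kappa_M\|_{L^b(\Omega\times D)}\le C_b\theta\|e_M\|_b.$$
With $b=q$, Theorem 3.3(ii) yields the exponent $\beta(2,q)$ whenever it is positive. This covers $q\le2+4\alpha$. For larger $q$, we can also take $b=2+4\alpha$ and interpolate with $|\kappa-\kappa_M|\le a_+$, which yields the exponent $\alpha(2+4\alpha)/q$. □

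The exponent in [10, Theorem 4.2] is $2\alpha/q$, so Theorem 4.1 increases it by at least the factor $\min\{q/2,\,1+2s/d\}$. The estimate in [10], however, is uniform in $y$ and does not assume independence.

## 5 Concluding remarks

Under the weak cone condition, the eigenvalue decay $\mathcal O(n^{-1-2s/d})$ follows from a pointwise inequality which needs only the critical integrability $2d/(d+2s)$ and no extension operator. On bounded domains, the same inequality determines the exact worst-case truncation error in $L^q(D,L^2(\Omega))$ for the parameters of Theorem 3.3. The loss beyond $q=2+4s/d$ for the class $L^2(\Omega,H^s(D))$ is already caused by a single concentrated singular function whose singular value lies just below the truncation level.

Our estimates concern the exact SVD. We have not studied whether they survive the sampling of $\Omega$ and the discretization of the eigenfunctions. We also do not know whether the exponent in Theorem 4.1 is optimal.

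## References

[1] R. Adams and J. Fournier. *Sobolev Spaces*. Academic Press, second edition, 2003.

[2] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.*, 18, 2017.

[3] M. Bachmayr, A. Cohen, and G. Migliorati. Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. *J. Fourier Anal. Appl.*, 24:621–649, 2018.

[4] M. Birman and M. Solomyak. Estimates for the singular numbers of integral operators. *Uspehi Mat. Nauk*, 32(1):17–84, 1977.

[5] M. Cwikel. Weak type estimates for singular values and the number of bound states of Schrödinger operators. *Ann. of Math.*, 106:93–100, 1977.

[6] E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

[7] J. Delgado and M. Ruzhansky. Schatten-von Neumann classes of integral operators. arXiv:1709.06446.

[8] R. Frank. Cwikel's theorem and the CLR inequality. *J. Spectr. Theory*, 4:1–21, 2014.

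[9] M. Griebel and H. Harbrecht. Singular value decomposition versus sparse grids: refined complexity estimates. *IMA J. Numer. Anal.*, 39:1652–1671, 2019.

[10] M. Griebel and G. Li. On the decay rate of the singular values of bivariate functions. *SIAM J. Numer. Anal.*, 56:974–993, 2018. Theorem numbers refer to INS Preprint No. 1702.

[11] M. Griebel, G. Li, and C. Rieger. On the numerical approximation of the Karhunen-Loève expansion for random fields with random discrete data. arXiv:2412.00027.

[12] K. Gröger. A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.*, 283:679–687, 1989.

[13] L. Hedberg. On certain convolution inequalities. *Proc. Amer. Math. Soc.*, 36:505–510, 1972.

[14] E. Lieb and W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, pages 269–303. Princeton University Press, 1976.

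[15] E. McDonald, T. Scheckter, and F. Sukochev. Estimates for Schur multipliers and double operator integrals: a wavelet approach. arXiv:2104.06567.

[16] N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa (3)*, 17:189–206, 1963.

[17] A. Pietsch. *Eigenvalues and s-Numbers*. Cambridge University Press, 1987.

[18] M. Rumin. Balanced distribution-energy inequalities and related entropy bounds. *Duke Math. J.*, 160:567–597, 2011.

[19] J. Sabin. Littlewood-Paley decomposition of operator densities and application to a new proof of the Lieb-Thirring inequality. arXiv:1506.06612.

[20] I. Steinwart. Convergence types and rates in generic Karhunen-Loève expansions with applications to sample path properties. arXiv:1403.1040.

[21] R. Takhanov. On the speed of uniform convergence in Mercer's theorem. arXiv:2205.00487.

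[22] H. Triebel. *Theory of Function Spaces III*. Birkhäuser, 2006.
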